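# A One-Supermartingale Proof of the Regret Bound for Preference-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based policy optimization (PbPO; Jia 2025) aligns a language model by alternating uncertainty-driven data collection with a max-min update over a confidence set of reward models (RMs). We give a short, self-contained proof of its high-probability regret bounds, covering sequence-level and token-level RMs at once. We do not need to show that the confidence set contains the true RM, and we use no bracketing numbers or matrix concentration. The only probabilistic step is a one-episode calculation for a scalar supermartingale, which controls estimation noise and remaining uncertainty together. The argument also allows a confidence radius of zero and gives a guarantee for every iterate.

## Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and optimizes a policy against it (Christiano et al. 2017; Ouyang et al. 2022). In its online form, the learner also chooses what to compare (Xiong et al. 2024). The PbPO algorithm of Jia (2025) compares its current policy with the policy whose advantage over it is most uncertain. It then maximizes the worst-case improvement over all RMs of nearly maximal likelihood. For linear RMs with $d$ features, $K$ episodes, response length $H$ and curvature constant $\kappa$, Jia bounds the regret by $\widetilde O(\kappa d\sqrt K)$ at the sequence level and $\widetilde O(\kappa dH^{3/2}\sqrt K)$ at the token level.

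The original proof follows the pattern of pessimistic learning and needs a separate tool for each task in Table 1. Two observations shorten it.

First, the exploration rule bounds the uncertainty of *all* policies. The max-min objective is therefore uniformly close to the true objective, whether or not the true RM lies in the confidence set.

Second, the two random quantities left to control are governed by the same determinant. One power of it pays for the label noise, and a second pays for the accumulated uncertainty. A single supermartingale thus bounds both.

| Task | Jia (2025) | This paper |
|---|---|---|
| The true RM is in the confidence set | Likelihood-ratio bound, bracketing | Not needed |
| RMs in the set are accurate | Hellinger bound, uniform convergence | Taylor's theorem, Lemma 1 |
| Sampled versus expected features | Matrix concentration | Jensen's inequality, within Lemma 1 |
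| Total uncertainty is small | Elliptical potential lemma | Determinant factor, within Lemma 1 |
| Token-level RMs | Second proof | Same proof |

*Table 1: Ingredients of the two proofs. Lemma 1 is proved from textbook facts in a few lines.*

This paper makes three contributions:

1. We prove both PbPO regret bounds (Jia 2025, Theorems 1 and 3), including their logarithmic factors, by one elementary argument.
2. We show that they hold for every smaller confidence radius, including zero.
3. We strengthen the sample complexity guarantee from some iterate to the last iterate.

## Problem Formulation

A prompt is drawn from a distribution $\mu$, and a policy $\pi$ generates $H$ tokens. This produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$. The value of $\pi$ under an RM $r$ is $J(\pi,r)=\mathbb E_{\tau\sim\pi}[r(\tau)]$.

**Optimization objective.** Let $r^\star$ be the true RM, and let $\pi^\star$ maximize $J(\cdot,r^\star)$ over a policy class $\Pi$. For output policies $\pi^1,\dots,\pi^K$, define

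$$
\Delta_k=J(\pi^\star,r^\star)-J(\pi^k,r^\star),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k .
$$

**Preference optimization.** A comparison returns a label $o\in\{0,1\}$ with

$$
\mathbb P(o=1\mid\tau^0,\tau^1)=\sigma\big(r^\star(\tau^0)-r^\star(\tau^1)\big),\qquad \sigma(y)=1/(1+e^{-y}).
$$

As in Jia (2025), the reward differences of the RMs in the class lie in an interval on which $\sigma'\ge1/\kappa$. Necessarily $\kappa\ge4$.

**Notations.** We write $\|z\|_V=\sqrt{z^\top Vz}$ and $\phi(\pi)=\mathbb E_{\tau\sim\pi}[\phi(\tau)]$. For a norm bound $B>0$, put $\bar B=\max\{B,1\}$. The symbol $\widetilde O$ hides logarithmic factors. Maximizers over $\Pi$ are assumed to exist and to be chosen measurably.

## Preference-Based Policy Optimization

We state the results for the two RM classes in turn. The appendix proves them together.

### PbPO with Sequence-Level Reward Model

**Assumption 1 (Linear, bounded and realizable sequence-level RM).** The RMs are $r_\theta(\tau)=\langle\theta,\phi(\tau)\rangle$, where $\|\phi(\tau)\|_2\le1$ and $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$. Moreover, $r^\star=r_{\theta^\star}$ for some $\theta^\star\in\Theta$.

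#### Algorithm

The following is Algorithm 1 of Jia (2025), written in terms of parameters.

> **Algorithm 1: PbPO.** The inputs are an initial policy $\pi^0$, a regularizer $\lambda>0$ and radii $\zeta_k\ge0$. Set $V_0=\lambda I$. For $k=1,\dots,K$:
>
> **Step 1 (exploration).** Choose $\hat\pi^k\in\Pi$ attaining
> $$w_k=\max_{\pi\in\Pi}\|\phi(\pi)-\phi(\pi^{k-1})\|_{V_{k-1}^{-1}}.$$
> Draw a prompt, sample $\tau_k^0\sim\hat\pi^k$ and $\tau_k^1\sim\pi^{k-1}$, and observe the label $o_k$. Set $z_k=\phi(\tau_k^0)-\phi(\tau_k^1)$ and $V_k=V_{k-1}+z_kz_k^\top$.
>
> **Step 2 (policy update).** Form the log-likelihood and the confidence set
> $$\ell_k(\theta)=\sum_{i\le k}\Big(o_i\langle\theta,z_i\rangle-\log\big(1+e^{\langle\theta,z_i\rangle}\big)\Big),\qquad \mathcal R_k=\Big\{\theta\in\Theta:\ell_k(\theta)\ge\max_\Theta\ell_k-\zeta_k\Big\}.$$
> Output
> $$\pi^k\in\arg\max_{\pi\in\Pi}\ \min_{\theta\in\mathcal R_k}\langle\theta,\phi(\pi)-\phi(\pi^{k-1})\rangle .$$

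#### Learning Guarantee

Throughout, $c_0,c_2>0$ are arbitrary fixed constants, and $c_1$ depends only on them.

**Theorem 1 (Regret bound with sequence-level RM).** *Under Assumption 1, let $\delta\in(0,1/3]$, $\lambda=c_2d\log(K/\delta)$ and $0\le\zeta_k\le c_0d\log(\bar Bk/\delta)$. Set $\gamma=\sqrt{\log\big(1+4K/(c_2d^2\log(K/\delta))\big)}$. With probability at least $1-\delta$,*

$$
\mathrm{Regret}(K)\le c_1\gamma\bar B\kappa d\sqrt K\log(\bar BK/\delta).
$$

**Remark 1.** This is Theorem 1 of Jia (2025), with the regularizer chosen in its proof. The confidence level there is $1-3\delta$, so $\delta>1/3$ is vacuous. That statement has $B$ in place of $\bar B$ and implicitly takes $B$ to be bounded away from zero. Such a convention is necessary: by Proposition 2, the literal bound fails for every algorithm when $B=K^{-1/2}$.

**Remark 2.** The choice $\zeta_k=0$ is allowed. If the maximum likelihood estimate is unique, $\pi^k$ is then simply greedy for it. So this worst-case guarantee does not rely on pessimism.

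**Corollary 1 (Sample complexity with sequence-level RM).** *On the event of Theorem 1, every $k\le K$ satisfies $\Delta_k\le c_1\bar B\kappa d\log(\bar BK/\delta)/\sqrt k$. Hence $K=\widetilde O(\bar B^2\kappa^2d^2/\epsilon^2)$ comparisons make the last policy $\epsilon$-optimal.*

### PbPO with Token-Level Reward Model

**Assumption 2 (Linear, bounded and realizable token-level RM).** The RMs are $r_\theta(\tau)=\sum_{h=1}^H\langle\theta_h,\phi(s_h,a_h)\rangle$, where $\theta_h\in\mathbb R^d$, $\|\theta_h\|_2\le B$ and $\|\phi(s,a)\|_2\le1$. The true RM has this form.

#### Algorithm

Run Algorithm 1 on the stacked features $\phi(\tau)=(\phi(s_h,a_h))_{h\le H}\in\mathbb R^{dH}$, taking $\Theta$ to be the product of the $H$ balls.

#### Learning Guarantee

**Theorem 2 (Regret bound with token-level RM).** *Under Assumption 2, let $\delta\in(0,1/3]$, $\lambda=c_2dH\log(K/\delta)$ and $0\le\zeta_k\le c_0dH\log(\bar B\sqrt Hk/\delta)$. Set $\gamma=\sqrt{\log\big(1+4K/(c_2Hd^2\log(K/\delta))\big)}$. With probability at least $1-\delta$,*

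$$
\mathrm{Regret}(K)\le c_1\gamma\bar B\kappa dH^{3/2}\sqrt K\log(\bar B\sqrt HK/\delta).
$$

This is Theorem 3 of Jia (2025), under the conventions of Remark 1.

**Corollary 2 (Sample complexity with token-level RM).** *On the event of Theorem 2, every $k\le K$ satisfies $\Delta_k\le c_1\bar B\kappa dH^{3/2}\log(\bar B\sqrt HK/\delta)/\sqrt k$. Hence $K=\widetilde O(\bar B^2\kappa^2d^2H^3/\epsilon^2)$ comparisons make the last policy $\epsilon$-optimal.*

## Related Work

**Exploration in RLHF.** The algorithm and the regret bounds are due to Jia (2025), and we know of no other proof of them. Xiong et al. (2024) introduced the division into a main policy and an exploring enhancer. The principle that maximum-uncertainty sampling makes a plug-in policy nearly optimal appears in Zhan et al. (2024) and Liu et al. (2026). We apply it to the max-min objective. Our corollaries adapt the decreasing-uncertainty argument of Zanette et al. (2021), also used by Liu et al., to a moving reference policy.

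Schlaginhaufen, Ouhamma, and Kamgarpour (2025) analyze a randomized algorithm that also compares against the previous policy. They combine the confidence sets of Lee, Yun, and Jun (2024) with Freedman's inequality. Those sets give a $\sqrt\kappa$ dependence, which we do not pursue.

**Self-normalized bounds.** Using curvature to reduce likelihood estimation to a self-normalized sum is standard (Filippi et al. 2010; Zhu, Jordan, and Jiao 2023). The rank-one recursion for that sum goes back to Lai and Wei (1982) and Dani, Hayes, and Kakade (2008). Abbasi-Yadkori, Pál, and Szepesvári (2011) obtain a determinant-normalized exponential supermartingale by Gaussian mixing, and separately use the determinant–trace bound to control elliptical potentials. Huang et al. (2026, Lemma F.3) give a conditional version of the potential bound.

Each of the two estimates in Lemma 1 is therefore of a known type. Our contribution is to derive both from one calculation, and to show that PbPO needs no other probabilistic input.

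## Conclusion

The PbPO regret bounds follow from one supermartingale, a second-order expansion of the likelihood, and the fact that the maximizer of a uniformly accurate objective is nearly optimal. The same proof handles both RM classes, permits zero confidence radius and controls the last iterate.

## Contents of Appendix

- **Proofs for PbPO with Sequence-Level and Token-Level Reward Models:** Proposition 1, Theorems 1 and 2, Corollaries 1 and 2.
- **Supporting Lemmas:** Lemma 1 (the supermartingale) and Proposition 2 (used only in Remark 1).
- **Technical Lemmas:** Lemmas 2–4 (textbook facts).

## Proofs for PbPO with Sequence-Level and Token-Level Reward Models

Set $m=1$ under Assumption 1 and $m=H$ under Assumption 2. In both cases the dimension is $dm$, and

$$
\|\theta\|_2\le B\sqrt m\quad(\theta\in\Theta),\qquad \|\phi(\tau)\|_2\le\sqrt m,\qquad \|z_k\|_2^2\le4m .
$$

Define the label noise, its weighted sum, and two deterministic constants:

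$$
\eta_k=o_k-\sigma(\langle\theta^\star,z_k\rangle),\qquad S_k=\sum_{i\le k}\eta_iz_i,
$$

$$
\rho=1+\frac{4m}{\lambda},\qquad \Gamma=2dm\log\Big(1+\frac{4K}{d\lambda}\Big)+\log\frac1\delta .
$$

Lemma 1 below shows that, with probability at least $1-\delta$,

$$
\|S_k\|_{V_k^{-1}}^2+\frac1\rho\sum_{i\le k}w_i^2\le\Gamma\qquad\text{for all }k\le K. \tag{1}
$$

The rest of this section is deterministic.

**Proposition 1 (Explicit regret bound).** *Let $\lambda>0$ and $0\le\zeta_k\le\zeta$ for all $k\le K$. Put $\beta=2\kappa\sqrt\Gamma+\sqrt{2\kappa\zeta}+2B\sqrt{m\lambda}$. If (1) holds, then*

$$
\Delta_k\le2\beta w_k\quad(k\le K),\qquad \mathrm{Regret}(K)\le2\beta\sqrt{\rho K\Gamma}.
$$

*Proof.* **Step 1: every point of $\mathcal R_k$ is close to $\theta^\star$.** Take $\theta\in\mathcal R_k$ and put $u=\theta-\theta^\star$. The function $y\mapsto oy-\log(1+e^y)$ has first derivative $o-\sigma(y)$. Its second derivative is $-\sigma'(y)\le-1/\kappa$ on the interval of reward differences. Since $\theta^\star\in\Theta$, the definition of $\mathcal R_k$ and Taylor's theorem give

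$$
-\zeta\le\ell_k(\theta)-\ell_k(\theta^\star)\le\langle S_k,u\rangle-\frac1{2\kappa}\sum_{i\le k}\langle u,z_i\rangle^2 .
$$

The last sum equals $\|u\|_{V_k}^2-\lambda\|u\|_2^2$, and $\|u\|_2^2\le4B^2m$. Also $\langle S_k,u\rangle\le\sqrt\Gamma\,\|u\|_{V_k}$ by (1). Therefore

$$
\|u\|_{V_k}^2\le2\kappa\sqrt\Gamma\,\|u\|_{V_k}+2\kappa\zeta+4B^2m\lambda .
$$

For $A,C\ge0$, the inequality $y^2\le Ay+C$ implies $y\le A+\sqrt C$. Hence $\|u\|_{V_k}\le\beta$.

**Step 2: the max-min objective is uniformly accurate.** As $V_{k-1}\preceq V_k$, Cauchy–Schwarz and the definition of $w_k$ give

$$
\big|\langle\theta-\theta^\star,\phi(\pi)-\phi(\pi^{k-1})\rangle\big|\le\beta w_k\qquad\text{for all }\theta\in\mathcal R_k,\ \pi\in\Pi .
$$

The set $\mathcal R_k$ is nonempty, because it contains a maximizer of $\ell_k$. So the objective maximized by $\pi^k$ is within $\beta w_k$ of $J(\pi,r^\star)-J(\pi^{k-1},r^\star)$ at every $\pi\in\Pi$. Applying this at $\pi^\star$ and at $\pi^k$ gives $\Delta_k\le2\beta w_k$.

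Finally, Cauchy–Schwarz and (1) give $\sum_{k\le K}w_k\le\sqrt{\rho K\Gamma}$. ∎

**Proof of Theorems 1 and 2.** It remains to substitute the parameters. Write $\lesssim$ for inequality up to a factor depending only on $c_0$ and $c_2$. Put

$$
\Lambda=\log(\bar B\sqrt mK/\delta)\ge\log(K/\delta)\ge1,\qquad t=\frac{4K}{d\lambda}.
$$

With $\lambda=c_2dm\log(K/\delta)$ we have $\gamma^2=\log(1+t)\lesssim\Lambda$ and $\Gamma=2dm\gamma^2+\log(1/\delta)$. Taking $\zeta=c_0dm\Lambda$, we obtain

$$
\rho\lesssim1,\qquad \Gamma\lesssim dm\Lambda,\qquad \beta\lesssim\bar B\kappa m\sqrt{d\Lambda}. \tag{2}
$$

If $t\ge1$, then $\gamma^2\ge\log2$, so $\Gamma\lesssim\gamma^2dm\Lambda$. Proposition 1 gives

$$
\mathrm{Regret}(K)\lesssim\gamma\bar B\kappa dm^{3/2}\sqrt K\,\Lambda .
$$

If $t<1$, then $t\le2\gamma^2$, so $\sqrt K=\tfrac12\sqrt{td\lambda}\lesssim\gamma d\sqrt{m\Lambda}$. The trivial bound $\mathrm{Regret}(K)\le2BmK$ then gives the same conclusion. Setting $m=1$ and $m=H$ proves the two theorems. ∎

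**Proof of Corollaries 1 and 2.** Let $i<k$, so that $\pi^{k-1}\in\Pi$ and $V_{k-1}^{-1}\preceq V_{i-1}^{-1}$. The triangle inequality through $\phi(\pi^{i-1})$ gives $w_k\le2w_i$. Hence $kw_k^2\le4\sum_{i\le k}w_i^2\le4\rho\Gamma$. By Proposition 1 and (2),

$$
\Delta_k\le4\beta\sqrt{\rho\Gamma/k}\lesssim\bar B\kappa dm^{3/2}\Lambda/\sqrt k .\qquad∎
$$

## Supporting Lemmas

Let $\mathcal F_k$ denote the history of the first $k$ episodes, and put $Q_k=\|S_k\|^2_{V_k^{-1}}$.

**Lemma 1 (One supermartingale for noise and uncertainty).** *The process*

$$
M_k=\exp\Big(Q_k+\frac1\rho\sum_{i\le k}w_i^2\Big)\Big(\frac{\det V_0}{\det V_k}\Big)^2
$$

*is a supermartingale with $M_0=1$. Consequently, (1) holds with probability at least $1-\delta$.*

*Proof.* Fix $k$, and write $q=z_k^\top V_{k-1}^{-1}z_k$ and $b=z_k^\top V_{k-1}^{-1}S_{k-1}$. By Lemma 2, $\det V_k=(1+q)\det V_{k-1}$ and

$$
Q_k-Q_{k-1}=2b\eta_k+q\eta_k^2-\frac{(b+q\eta_k)^2}{1+q}=\frac{2b\eta_k-b^2+q\eta_k^2}{1+q}.
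$$

*Average over the label.* Given $\mathcal F_{k-1}$ and $z_k$, the noise $\eta_k$ is a centered Bernoulli variable, so $\eta_k^2\le1$. By Lemma 3,

$$
\mathbb E\big[e^{Q_k-Q_{k-1}}\mid\mathcal F_{k-1},z_k\big]\le\exp\Big(\frac{b^2}{2(1+q)^2}+\frac{q-b^2}{1+q}\Big)\le e^{q/(1+q)}\le1+q .
$$

*Average over the trajectories.* We have $1+q\le\rho$, so $1/(1+q)\le1-q/\rho$. Also $\mathbb E[z_k\mid\mathcal F_{k-1}]=\phi(\hat\pi^k)-\phi(\pi^{k-1})$, so Jensen's inequality gives $\mathbb E[q\mid\mathcal F_{k-1}]\ge w_k^2$. Since $w_k$ is $\mathcal F_{k-1}$-measurable,

$$
\mathbb E\Big[\frac{M_k}{M_{k-1}}\,\Big|\,\mathcal F_{k-1}\Big]\le e^{w_k^2/\rho}\,\mathbb E\Big[\frac1{1+q}\,\Big|\,\mathcal F_{k-1}\Big]\le e^{w_k^2/\rho}\Big(1-\frac{w_k^2}{\rho}\Big)\le1 .
$$

By Lemma 4, with probability at least $1-\delta$ we have $M_k\le1/\delta$ for all $k\le K$. The AM–GM inequality for the eigenvalues of $V_k$ gives

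$$
\frac{\det V_k}{\det V_0}\le\Big(\frac{\operatorname{tr}V_k}{dm\lambda}\Big)^{dm}\le\Big(1+\frac{4K}{d\lambda}\Big)^{dm}.
$$

Taking logarithms yields (1). ∎

This completes the proof of the regret bounds. The next statement only justifies the convention in Remark 1.

**Proposition 2 (Necessity of the convention on $B$).** *Let $d=1$ and $B=K^{-1/2}$. For every algorithm using one comparison per episode, there is an instance of Assumption 1 with $\kappa=10$ on which $\mathbb P(\mathrm{Regret}(K)\ge\sqrt K)>0.03$.*

For $\delta=0.01$, the bound with $B$ in place of $\bar B$ would give regret $O(\log^{3/2}K)$ with probability at least $0.97$. It therefore fails for large $K$.

*Proof.* Take one prompt and two responses with features $\pm1$. Let $\Pi$ contain all distributions on them, and consider $\theta^\star=\pm B$. Reward differences lie in $[-2,2]$, where $1/\sigma'<10$. For any policy sequence, the regrets under the two signs sum to $2BK=2\sqrt K$.

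The KL divergence between Bernoulli laws with logits $y$ and $y'$ is at most $(y-y')^2/8$. Here $|y-y'|\le4B$, so by the chain rule the laws $\mathbb P_\pm$ of the whole interaction have divergence at most $2B^2K=2$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}$ for every event $E$. Let $E$ be the event that the regret under $+B$ is at least $\sqrt K$. On $E^c$, the regret under $-B$ exceeds $\sqrt K$. One of the two probabilities is at least $e^{-2}/4>0.03$. ∎

## Technical Lemmas

**Lemma 2 (Sherman–Morrison and determinant formulas).** *For $V\succ0$ and $q=z^\top V^{-1}z$,*

$$
(V+zz^\top)^{-1}=V^{-1}-\frac{V^{-1}zz^\top V^{-1}}{1+q},\qquad \det(V+zz^\top)=(1+q)\det V .
$$

**Lemma 3 (Hoeffding 1963).** *If $\eta$ has mean zero and takes values in an interval of length one, then $\mathbb E\,e^{y\eta}\le e^{y^2/8}$ for every $y\in\mathbb R$.*

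**Lemma 4 (Ville 1939).** *A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_kM_k\ge1/\delta)\le\delta$.*
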